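# Exact Conditions for Distinguishable Digraphs under Linear and Nonlinear Agreement Protocols

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This work determines when two nonnegatively weighted digraphs, started from the same initial state, can be told apart from the response of one observing agent. The agents are scalar and interact through a common smooth function of their state differences, which vanishes at the origin but is not flat there. A dichotomy is proved. If the coupling is neither linear nor of the form $\kappa(e^{\lambda z}-1)/\lambda$, two digraphs are distinguishable exactly when they differ in a link whose head has a path to the observer. For linear and exponential couplings, they are indistinguishable exactly when the changed links satisfy a conservation law weighted by spanning forests. In both cases the first derivative of the response that reveals the change is identified. This extends the shortest-path condition of Rahimian, Ajorlou and Aghdam, which is only sufficient and concerns the unweighted linear protocol. For that protocol it is further shown that undetectable failures upstream of the observer form strongly connected subgraphs, and that deciding whether all link failures are detectable is coNP-complete.

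# I. INTRODUCTION

In an agreement protocol, each agent adjusts its state according to the differences between its neighbors' states and its own [1]. The adjustment may be linear in these differences, or it may pass through a nonlinearity such as a saturation or the sine coupling of phase oscillators [2]. Link failures change the information flow digraph, and a designer who observes few agents needs to know which changes leave a trace in their responses.

Rahimian, Ajorlou and Aghdam [3] studied this question for the linear protocol with unit weights. Their main result, Theorem 3 of [3], states that indistinguishable digraphs assign to every vertex the same distance, and the same number of shortest paths, to the observer. For a single failed link in a linear network, the order of the first affected derivative is related to distance in [4, 5]. Exact algebraic tests for arbitrary perturbations of linear systems are given in [6, 7]. Graphical conditions are also derived in [6], but for generic weights, which exclude the cancellations that occur in a fixed Laplacian. Stronger notions of discernibility, which concern all nontrivial initial states, are treated in [8, 9, 10].

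The principle that nonlinearity can reduce the number of necessary sensors appears in the work of Vizuete and Hendrickx [11]. It is developed for generic local identifiability in [12], and for continuous-time acyclic networks in [13]. These works concern externally excited networks of given topology. Here the topology is unknown and may contain cycles, there is no input, and the coupling is a prescribed function of state differences.

This paper replaces the condition of [3] by a necessary and sufficient one (Theorem 2), valid for all nonnegative weights and every smooth coupling that vanishes to finite order at the origin. For linear and exponential couplings, the condition is a hierarchy of conservation laws whose first nonzero weights are the shortest-path counts of [3]. For every other such coupling, the responses determine every link upstream of the observer, together with its weight. In the unweighted linear setting of [3], the paper also characterizes the changes that some surrounding network can hide, as well as the undetectable failure sets of a given network. Deciding whether such a failure set exists is shown to be NP-complete.

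Section II fixes the notation and proves a lemma on sums over shortest paths. Section III contains the main theorem. Link failures are treated in Section IV, and Section V concludes the paper.

# II. PRELIMINARIES AND NOTATION

Throughout, $\mathcal V$ is a set of $n$ vertices and $o\in\mathcal V$ is the observer. Real functions on $\mathcal V$ are identified with row vectors, states are column vectors, and $\mathbf e_v$ is the unit column vector of the vertex $v$.

## 2.1. Digraphs and Spanning Forests

A digraph $\mathcal G$ is specified by weights $a_{uv}\ge0$ with $a_{vv}=0$. The pair $(u,v)$ is a *link*, with tail $u$ and head $v$, if $a_{uv}>0$. The digraph is *unweighted* if all weights belong to $\{0,1\}$. The in-degree of $v$ is $\deg(v)=\sum_u a_{uv}$. The Laplacian $L=L(\mathcal G)$ has entries $L_{vv}=\deg(v)$ and $L_{vu}=-a_{uv}$ for $u\ne v$. The weight of a set of links is the product of their weights.

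Let $\mathrm d(v)$ be the least number of links in a directed path from $v$ to $o$, and let $\mathcal V_k=\{v:\mathrm d(v)=k\}$. A vertex is *upstream* if $\mathrm d(v)<\infty$. The total weight of the shortest paths from an upstream vertex $v$ to $o$ is denoted by $\mathrm c(v)>0$, with $\mathrm c(o)=1$.

A *spanning out-forest* is a set of links that contains no directed cycle and has at most one link entering each vertex. It partitions $\mathcal V$ into trees, each directed away from its root. Let $q_k(v)$ be the total weight of the spanning out-forests with $k$ links in which $o$ belongs to a tree rooted at $v$. The following is the matrix-forest theorem [14, 15].

**Theorem 1** *For $s>0$, the row vector $r(s)=\mathbf e_o^T(sI+L)^{-1}$ is given by*

$$r(s)=\frac{1}{\det(sI+L)}\sum_{k=0}^{n-1}q_k\,s^{n-1-k}.\tag{1}$$

A forest counted by $q_k(v)$ contains a path from $v$ to $o$. Hence $q_k(v)=0$ for $k<\mathrm d(v)$, and $q_{\mathrm d(v)}(v)=\mathrm c(v)$. Since $\det(sI+L)>0$ for $s>0$, the entry $r_v(s)$ is positive if $v$ is upstream and zero otherwise. For upstream $v$,

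$$r_v(s)\sim \mathrm c(v)\,s^{-\mathrm d(v)-1},\qquad s\to\infty.\tag{2}$$

Moreover, the identity $r(s)(sI+L)=\mathbf e_o^T$ gives

$$(s+\deg(v))\,r_v(s)=\sum_z a_{vz}\,r_z(s),\qquad v\neq o.\tag{3}$$

## 2.2. Agreement Protocols

The agents have scalar states and obey

$$\dot x_v=\sum_{u}a_{uv}\,f(x_u-x_v),\qquad v\in\mathcal V.\tag{4}$$

The coupling $f$ is *admissible* if $f\in C^\infty(\mathbb R)$, $f(0)=0$, and some derivative of $f$ at $0$ is nonzero. Every nonzero real-analytic function with $f(0)=0$ is admissible. The choice $f(z)=z$ gives the *linear protocol* $\dot{\mathbf x}=-L\mathbf x$.

Write $g=f'$. An admissible coupling is of *linear type* if $g(z)=\kappa e^{\lambda z}$ for some $\kappa\ne0$ and $\lambda\in\mathbb R$, that is,

$$f(z)=\kappa z\qquad\text{or}\qquad f(z)=\kappa\,(e^{\lambda z}-1)/\lambda,\quad\lambda\neq0.$$

In the second case, the familiar Hopf–Cole substitution $\hat x_v=e^{\lambda x_v}$ turns (4) into $\dot{\hat{\mathbf x}}=-\kappa L\hat{\mathbf x}$ on the positive orthant.

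The nonlinear counterpart of $\mathrm c(v)$ is defined by $P_o=1$ and

$$P_v(\mathbf x)=\sum_{w\in\mathcal V_{k-1}}a_{vw}\,g(x_v-x_w)\,P_w(\mathbf x),\qquad v\in\mathcal V_k,\ k\ge1.\tag{5}$$

Thus $P_v$ is a sum over the shortest paths from $v$ to $o$. It depends only on $x_v$ and on the states of vertices strictly closer to $o$. The next lemma shows that the contributions of different links cannot cancel unless $f$ is of linear type.

**Lemma 1** *Let $f$ be admissible and not of linear type. Let $d\ge0$, and let $\delta_{uv}$ be real numbers, for $v\in\mathcal V_d$ and $u\ne v$. If*

$$\Phi(\mathbf x):=\sum_{v\in\mathcal V_d}P_v(\mathbf x)\sum_{u\ne v}\delta_{uv}\,f(x_u-x_v)\tag{6}$$

*vanishes on $\mathbb R^n$, then every $\delta_{uv}$ is zero.*

**Proof:** For $d=0$, the choice $\mathbf x=z\mathbf e_u$ gives $\delta_{uo}f(z)\equiv0$, so $\delta_{uo}=0$. Let $d\geq1$. Call a vertex *inner* if its distance to $o$ is less than $d$, and *outer* otherwise. Let $\mathbf y$ be the vector of inner states.

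In Steps 1 and 2 it is assumed that $g(0)\ne0$. Rescaling $f$ multiplies $\Phi$ by a nonzero constant, so one may take $g(0)=1$.

*Step 1: outer tails.* Let $v\in\mathcal V_d$, let $u\neq v$ be outer, and suppose that $\delta_{uv}\neq0$. Put $A=\mathrm c(v)\delta_{uv}\ne0$. Put $B=\mathrm c(u)\delta_{vu}$ if $u\in\mathcal V_d$, and $B=0$ otherwise.

At $\mathbf y=\mathbf 0$ one has $P_w=\mathrm c(w)g(x_w)$ for every $w\in\mathcal V_d$. The only terms of (6) that involve both $x_u$ and $x_v$ are then

$$A\,g(x_v)f(x_u-x_v)+B\,g(x_u)f(x_v-x_u).$$

Apply $\partial^2/\partial x_u\partial x_v$, and set $\xi=x_v$ and $\eta=x_u-x_v$. With $W(\xi,\eta)=g'(\xi)g(\eta)-g(\xi)g'(\eta)$, the result is

$$A\,W(\xi,\eta)+B\,W(\xi+\eta,-\eta)=0,\qquad \xi,\eta\in\mathbb R.\tag{7}$$

Let $\lambda=g'(0)$. If $A+B\neq0$, setting $\eta=0$ gives $g'=\lambda g$, so $g(\xi)=e^{\lambda\xi}$.

If $A+B=0$, then $W(\xi,\eta)=W(\xi+\eta,-\eta)$. Differentiating with respect to $\eta$ at $\eta=0$ gives

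$$g''(\xi)-3\lambda g'(\xi)+2g''(0)g(\xi)=0.$$

At $\xi=0$ this yields $g''(0)=\lambda^2$. Hence $g''-3\lambda g'+2\lambda^2g=0$ with $g(0)=1$ and $g'(0)=\lambda$, and the unique solution is again $e^{\lambda\xi}$.

Both cases contradict the hypothesis on $f$. Therefore $\delta_{uv}=0$ whenever $u$ is outer.

*Step 2: inner tails.* Now $\Phi=\sum_{v\in\mathcal V_d}P_vS_v$, where

$$S_v=\sum_{u\text{ inner}}\delta_{uv}f(y_u-x_v).$$

The variable $\xi=x_v$ occurs only in the summand $P_vS_v$, so this summand is independent of $\xi$. At $\mathbf y=\mathbf 0$ it equals $\mathrm c(v)g(\xi)f(-\xi)\sum_u\delta_{uv}$. Its derivative at $\xi=0$ must vanish, and therefore $\sum_u\delta_{uv}=0$.

Suppose that $\delta_{uv}\neq0$ for an inner vertex $u$. Set $y_u=\varepsilon$ and set the other inner states to zero. Then

$$S_v=\delta_{uv}\,[f(\varepsilon-\xi)-f(-\xi)],\qquad P_v=\alpha(\varepsilon)g(\xi)+\beta(\varepsilon)\,[g(\xi-\varepsilon)-g(\xi)].$$

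Here $\alpha=\sum_{w\in\mathcal V_{d-1}}a_{vw}P_w$, while $\beta=a_{vu}P_u$ if $u\in\mathcal V_{d-1}$ and $\beta=0$ otherwise. Both are smooth functions of $\varepsilon$ alone. Denote their Taylor coefficients at $0$ by $\alpha_j$ and $\beta_j$, and note that $\alpha_0=\mathrm c(v)>0$.

Every Taylor coefficient of $P_vS_v$ in $\varepsilon$ is independent of $\xi$. The coefficient of $\varepsilon$ shows that $g(\xi)g(-\xi)$ is constant, hence equal to $1$. Thus $g$ has no zeros, and $\ell=g'/g$ is an even function. Using $g''/g=\ell^2+\ell'$, with $\ell$ and $\ell'$ evaluated at $\xi$, one obtains

$$\frac{S_v}{\delta_{uv}\,g(-\xi)}=\varepsilon+\frac{\ell}{2}\varepsilon^2+\frac{\ell^2-\ell'}{6}\varepsilon^3+O(\varepsilon^4),$$

$$\frac{P_v}{g(\xi)}=\alpha_0+(\alpha_1-\beta_0\ell)\varepsilon+\Big(\alpha_2-\beta_1\ell+\beta_0\frac{\ell^2+\ell'}{2}\Big)\varepsilon^2+O(\varepsilon^3).$$

The product of the left-hand sides is $P_vS_v/\delta_{uv}$. Its coefficient of $\varepsilon^3$ is

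$$\frac{\alpha_0}{6}\ell^2+\Big(\frac{\alpha_1}{2}-\beta_1\Big)\ell+\alpha_2+\Big(\frac{\beta_0}{2}-\frac{\alpha_0}{6}\Big)\ell',\tag{8}$$

which must be constant in $\xi$. Since $\ell'$ is odd, averaging (8) over $\xi$ and $-\xi$ removes the last term. All values of $\ell$ are therefore roots of one quadratic polynomial, whose leading coefficient $\alpha_0/6$ is nonzero. By continuity $\ell$ is constant, so $f$ is of linear type, a contradiction.

*Step 3: the case $g(0)=0$.* Here $f(z)=\kappa z^m+O(z^{m+1})$ with $\kappa\ne0$ and $m\ge2$. As $\varepsilon\to0$, the function $\kappa^{-d-1}\varepsilon^{-d(m-1)-m}\Phi(\varepsilon\mathbf x)$ tends to the expression (6) formed with the coupling $z^m$. It thus suffices to treat $f(z)=z^m$.

Fix $\mathbf y$ in the nonempty open set $\mathcal Y$ on which $y_u>y_w$ whenever $\mathrm d(u)=\mathrm d(w)+1$. By (5), $P_w>0$ for every inner $w$. Consequently, for $v\in\mathcal V_d$, $P_v$ is a polynomial in $x_v$ of degree $m-1$, with leading coefficient $C_v>0$.

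Let $u\ne v$ be outer, and regard $\Phi$ as a polynomial in the outer states. Its monomials of degree $2m-1$ that contain both $x_u$ and $x_v$ come from

$$A\,x_v^{m-1}(x_u-x_v)^m+B\,x_u^{m-1}(x_v-x_u)^m.$$

Here $A=C_v\delta_{uv}$, while $B=C_u\delta_{vu}$ if $u\in\mathcal V_d$ and $B=0$ otherwise. For $m\ge3$, the coefficient of $x_ux_v^{2m-2}$ is $\pm mA$. For $m=2$, the coefficients of $x_ux_v^2$ and $x_u^2x_v$ are $B-2A$ and $A-2B$. In either case $A=0$, so only inner tails remain.

As in Step 2, $P_vS_v$ is now independent of $x_v$. Both factors are polynomials in $x_v$, and $P_v$ has positive degree. Hence $S_v=0$ for all $x_v$ and all $\mathbf y\in\mathcal Y$. Differentiating with respect to $y_u$ gives $\delta_{uv}=0$ for every inner $u$. ∎

# III. DISTINGUISHABLE DIGRAPHS

Let $\mathcal G_1$ and $\mathcal G_2$ be digraphs on $\mathcal V$, with weights $a^1_{uv}$, $a^2_{uv}$ and Laplacians $L_1$, $L_2$, governed by the same coupling. Unless stated otherwise, the quantities of Section II and the word "upstream" refer to $\mathcal G_1$. The first part of the following definition is that of [3].

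**Definition 1** *The digraphs are* distinguishable *from $o$ if, for some common initial state, the two responses $x_o(t)$ differ at a time $t>0$ at which both solutions exist. Their* order of distinction *is the least $j$ such that the $j$-th derivatives of the responses at $t=0$ differ for some common initial state.*

A finite order of distinction implies distinguishability.

**Example 1** Let $\mathcal G_2$ have the unit-weight links $(\mu,o)$ and $(\nu,o)$, and let $\mathcal G_1$ also contain $(\mu,\nu)$ and $(\nu,\mu)$. Under the linear protocol, $x_\mu+x_\nu$ is constant in both digraphs, so they are indistinguishable. For $f=\sin$, the second derivatives of $x_o$ differ by

$$[\cos(x_\mu-x_o)-\cos(x_\nu-x_o)]\,\sin(x_\nu-x_\mu),$$

so they are distinguishable.

## 3.1. The Changed Links

Put $\delta_{uv}=a^1_{uv}-a^2_{uv}$, and call $(u,v)$ a *changed link* if $\delta_{uv}\ne0$. The *depth* $d^*$ of the change is the least value of $\mathrm d(v)$ over the heads of changed links. It is infinite if no such head is upstream. The *change digraph* has an arc from $u$ to $v$ for each $\delta_{uv}>0$, and an arc from $v$ to $u$ for each $\delta_{uv}<0$.

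**Definition 2** *A function $w$ on $\mathcal V$* balances *$\delta$ if*

$$w(v)\sum_u\delta_{uv}=\sum_z\delta_{vz}\,w(z)\qquad\text{for every }v\in\mathcal V.\tag{9}$$

In words, sending the signed flow $\delta_{uv}w(v)$ along each changed link conserves flow at every vertex. In matrix form, (9) reads $w(L_1-L_2)=0$.

The next lemma is a nonlinear, multiple-link form of the derivative computation in [4, 5].

**Lemma 2** *Let $f$ be smooth and $d^*<\infty$. The derivatives of the two responses at $t=0$ agree up to order $d^*$. Those of order $d^*+1$ differ by $\Phi(\mathbf x(0))$, where $\Phi$ is given by (6) with $d=d^*$.*

**Proof:** For $l=1,2$, let

$$X_l=\sum_{u,v}a^l_{uv}f(x_u-x_v)\frac{\partial}{\partial x_v}.$$

The $k$-th derivative of the response of $\mathcal G_l$ at $t=0$ is $X_l^kx_o$, evaluated at $\mathbf x(0)$. Put $h_k=X_1^kx_o$.

By induction, $h_k$ depends only on the states of vertices at distance at most $k$, and $\partial h_k/\partial x_v=P_v$ for $v\in\mathcal V_k$. Indeed, a state $x_v$ with $v\in\mathcal V_{k+1}$ enters $X_1h_k$ only through the terms $P_w\,a^1_{vw}f(x_v-x_w)$ with $w\in\mathcal V_k$. Differentiating these terms gives (5).

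No changed link has its head at distance less than $d^*$. Hence $(X_1-X_2)h_k=0$ for $k<d^*$, and so $X_2^kx_o=h_k$ for $k\le d^*$. The difference at the next order is $(X_1-X_2)h_{d^*}=\Phi$. ∎

## 3.2. The Main Theorem

**Theorem 2** *Let $\mathcal G_1$ and $\mathcal G_2$ be nonnegatively weighted digraphs on $\mathcal V$, and let $f$ be admissible.*

*(a) Suppose that $f$ is of linear type. The digraphs are indistinguishable from $o$ if and only if each of $q_0,\dots,q_{n-1}$ balances $\delta$. In that case, every changed link with an upstream head lies on a directed cycle of the change digraph formed by such links. Otherwise, the order of distinction is $k+1$, where $k$ is the least index for which $q_k$ does not balance $\delta$.*

*(b) Suppose that $f$ is not of linear type. The digraphs are indistinguishable from $o$ if and only if $a^1_{uv}=a^2_{uv}$ for every upstream $v$ and every $u$. Otherwise, the order of distinction is $d^*+1$.*

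**Proof:** (a) It suffices to treat $f(z)=z$. Indeed, the factor $\kappa$ only rescales time, and the substitution of Section 2.2 preserves both equality of responses and their order of contact. Also, a linear function of the initial state vanishes on the positive orthant only if it vanishes identically.

Let $r^l(s)=\mathbf e_o^T(sI+L_l)^{-1}$ and $\Delta=L_1-L_2$. The Laplace transform of the response of $\mathcal G_l$ is $r^l(s)\mathbf x(0)$. The resolvent identity and Theorem 1 give

$$r^1(s)-r^2(s)=-r^1(s)\,\Delta\,(sI+L_2)^{-1}=-\frac{\sum_k s^{n-1-k}\,q_k\Delta}{\det(sI+L_1)}\,(sI+L_2)^{-1}.\tag{10}$$

This vanishes identically if and only if $q_k\Delta=0$ for all $k$. If $k$ is the least index with $q_k\Delta\ne0$, the expansion of (10) at infinity starts with $-q_k\Delta\,s^{-k-2}$. Since $r^l(s)=\sum_j\mathbf e_o^T(-L_l)^js^{-j-1}$ for large $s$, the order of distinction is $k+1$.

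If the digraphs are indistinguishable, then $w=r^1(1)$ balances $\delta$. Assign the flow $|\delta_{uv}|w(v)$ to the arc of the change digraph that corresponds to $(u,v)$. By (9) this is a nonnegative circulation, and it is positive exactly when $v$ is upstream. A nonnegative circulation is a sum of nonnegative flows around directed cycles, which proves the claim about cycles.

(b) If $d^*=\infty$, the upstream agents obey the same closed system of equations in both digraphs, so the responses coincide. If $d^*<\infty$, then $\delta_{uv}\neq0$ for some $v\in\mathcal V_{d^*}$, and Lemma 1 gives $\Phi\not\equiv0$. By Lemma 2, the order of distinction is $d^*+1$. ∎

The test $r^1(s)\Delta\equiv0$ contained in (10) is Theorem 1 of [6]; see also [7]. Part (a) turns it into a graphical condition by means of Theorem 1 and the positivity of $r^1$.

Theorem 3 of [3] now follows for all nonnegative weights and all admissible couplings. In case (a), indistinguishability gives $r^1=r^2$, so (2) shows that $\mathrm d$ and $\mathrm c$ are the same in both digraphs. In case (b), the upstream parts of the digraphs coincide altogether.

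By Example 1, the conclusion of (b) fails for every coupling of linear type. The next example shows that the list $q_0,\dots,q_{n-1}$ in (a) cannot be truncated, even at depth one and with identical shortest paths.

**Example 2** Let $n\ge4$ and $m=n-3$. Let $\mathcal G_1$ be the unweighted digraph with links

$$(\mu,o),\ (\nu,o),\ (z_1,\mu),\ (z_1,\nu),\ (\mu,z_m),\qquad (z_{j+1},z_j)\ \ (1\le j<m).$$

Obtain $\mathcal G_2$ by adding $(\mu,\nu)$ and $(\nu,\mu)$. The shortest paths to $o$ are unchanged, so the condition of [3] is inconclusive. A function $w$ balances $\delta$ exactly when $w(\mu)=w(\nu)$. From (3) and (2),

$$r_\mu-r_\nu=\frac{r_{z_m}}{s+1}\sim2s^{-n}.$$

By (1), $q_k(\mu)=q_k(\nu)$ for $k\le n-2$, while $q_{n-1}(\mu)-q_{n-1}(\nu)=2$. The order of distinction is therefore $n$ for couplings of linear type. It is $2$ for every other admissible coupling.

**Corollary 1** *Let $f$ be admissible, real-analytic, and not of linear type. For almost every known initial state, the first $n$ derivatives of $x_o$ at $t=0$ determine the digraph among all unweighted digraphs on $\mathcal V$ in which every vertex is upstream.*

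**Proof:** Two different digraphs of this class have $d^*\le n-1$. Their function $\Phi$ is analytic and not identically zero, so its zero set has measure zero. There are finitely many pairs of digraphs. ∎

**Remark 1** Part (b) remains valid if a smooth term $b_v(x_v)$, the same for both digraphs, is added to (4). The proof of Lemma 2 is unaffected by such terms. This covers Kuramoto oscillators with given natural frequencies.

**Remark 2** Flat couplings must be excluded. Let $f(z)=e^{-1/z}$ for $z>0$, and $f(z)=0$ otherwise. Compare the two-agent digraph having the single link $(v,o)$ with the one that also has $(o,v)$. In both, the sign of $x_v-x_o$ is invariant. If $x_v\ge x_o$ the additional link is inactive, and if $x_v<x_o$ the observer does not move. The digraphs are thus indistinguishable.

## 3.3. Changes That Can Be Hidden

Under the linear protocol, the visibility of a change depends on the surrounding network through $r(s)$. The next lemma shows that any positive integer function on a subgraph can be made proportional to $r(s)$, using only unit weights.

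**Lemma 3** *Let $\mathcal H$ be an unweighted digraph on a set $\mathcal U$, and let $w:\mathcal U\to\{1,\dots,M\}$. In time polynomial in $|\mathcal U|$ and $M$, one can construct an unweighted digraph $\mathcal G$ with an observer $o$ such that:*

1. *$\mathcal G$ induces $\mathcal H$ on $\mathcal U$, and all directed cycles of $\mathcal G$ lie in $\mathcal H$;*
2. *every vertex is upstream;*
3. *$r_v(s)=w(v)\rho(s)$ for $v\in\mathcal U$ and $s>0$, where $\rho(s)>0$.*

**Proof:** Add vertices $o$, $p_1,\dots,p_M$ and $h_1,\dots,h_M$, with links $(p_j,o)$ and $(h_j,p_1)$ for all $j$. For each $v\in\mathcal U$, choose integers $0\le j_v<w(v)$ and $m_v\geq0$ such that

$$j_v+\sum_{(v,z)\in\mathcal H}w(z)=m_v\,w(v).$$

Add links from $v$ to $p_1,\dots,p_{w(v)}$ and to $h_1,\dots,h_{j_v}$.

Put $w(h_j)=1$, $m_{h_j}=0$ and $\mathcal U'=\mathcal U\cup\{h_1,\dots,h_M\}$. Let $K$ be the largest in-degree so far. Attach new vertices, each with one outgoing link and no incoming link, until $\deg(p_j)=K$ for all $j$ and $\deg(v)=K+m_v$ for all $v\in\mathcal U'$. The construction has polynomial size, and properties 1 and 2 are immediate.

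Set $\rho=r_o/(s+K)^2>0$. By (3), $r_{p_j}=(s+K)\rho$ for all $j$, and

$$(s+K+m_v)\,r_v-\sum_{z\in\mathcal U'}a_{vz}r_z=w(v)(s+K)\rho,\qquad v\in\mathcal U'.$$

Since $\sum_{z\in\mathcal U'}a_{vz}w(z)=m_vw(v)$, this system is solved by $r_v=w(v)\rho$. Its matrix is the transpose of a principal submatrix of $sI+L$. That submatrix is strictly diagonally dominant, so the solution is unique. ∎

**Proposition 1** *Let $\mathcal F_1$ and $\mathcal F_2$ be disjoint sets of links on $\mathcal U$. Let $\delta$ equal $1$ on $\mathcal F_1$, $-1$ on $\mathcal F_2$, and $0$ elsewhere. Under the linear protocol, the following are equivalent.*

*(i) On some vertex set containing $\mathcal U$, there are two unweighted digraphs with difference $\delta$ that are indistinguishable from an observer for which every vertex is upstream.*

*(ii) Some strictly positive function on $\mathcal U$ balances $\delta$.*

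**Proof:** If (i) holds, the restriction of $r^1(1)$ to $\mathcal U$ satisfies (ii).

Conversely, (9) is a homogeneous system with integer coefficients. If it has a positive solution, it has a positive integer solution $w$. Apply Lemma 3 to $(\mathcal U,\mathcal F_1)$ and $w$ to obtain $\mathcal G_1$. Form $\mathcal G_2$ by deleting $\mathcal F_1$ and adding $\mathcal F_2$. Then $r^1(s)$ balances $\delta$ for all $s>0$, and (10) gives (i). ∎

# IV. JOINT DETECTABILITY OF LINK FAILURES

As in [3], a set $\mathcal F$ of links of $\mathcal G$ is *jointly detectable* if $\mathcal G_1=\mathcal G$ and $\mathcal G_2=\mathcal G-\mathcal F$ are distinguishable. Let $\mathcal F^\uparrow$ consist of the links of $\mathcal F$ whose heads are upstream. For an admissible coupling not of linear type, Theorem 2(b) says that $\mathcal F$ is jointly detectable if and only if $\mathcal F^\uparrow\ne\varnothing$.

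For couplings of linear type, consider the weakly connected components of the weighted digraph formed by $\mathcal F^\uparrow$ and its endpoints. For such a component $\mathcal C$, let $\tau_{\mathcal C}(v)$ be the total weight of the spanning trees of $\mathcal C$ directed away from $v$.

**Proposition 2** *Let $f$ be of linear type. The set $\mathcal F$ is not jointly detectable if and only if every component $\mathcal C$ of $\mathcal F^\uparrow$ is strongly connected and each $q_k$, restricted to $\mathcal C$, is a multiple of $\tau_{\mathcal C}$. In that case, both $\mathrm d(v)$ and $\mathrm c(v)/\tau_{\mathcal C}(v)$ are constant on each component.*

**Proof:** Here $\delta\geq0$, so the arcs of the change digraph are the links of $\mathcal F$. If $\mathcal F$ is not jointly detectable, Theorem 2(a) places every link of $\mathcal F^\uparrow$ on a directed cycle of $\mathcal F^\uparrow$. Each component is then strongly connected.

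The function $q_k$ vanishes at vertices that are not upstream. It therefore balances $\delta$ if and only if its restriction to each $\mathcal C$ is a left null vector of $L(\mathcal C)$. If $\mathcal C$ is strongly connected, then $\tau_{\mathcal C}>0$. Multiplying (1), written for $\mathcal C$, by the determinant and letting $s\to0$ shows that every row of the adjugate of $L(\mathcal C)$ equals $\tau_{\mathcal C}$. Thus the left null space of the singular matrix $L(\mathcal C)$ is spanned by $\tau_{\mathcal C}$, and the equivalence follows from Theorem 2(a).

Finally, let $k$ be the least distance to $o$ attained on $\mathcal C$. Then $q_k$ is nonzero somewhere on $\mathcal C$, and hence everywhere on it. All vertices of $\mathcal C$ are therefore at distance $k$, and $\mathrm c=q_k$ on $\mathcal C$. ∎

**Corollary 2** *Let $f$ be of linear type.*

*(i) A set $\mathcal F$ containing no directed cycle is jointly detectable if and only if one of its links has an upstream head.*

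*(ii) Suppose that $\mathcal F$ consists of pairs of opposite links, the two links of each pair having equal weight. Then $\mathcal F$ is jointly detectable if and only if one of these pairs is jointly detectable by itself.*

**Proof:** Part (i) is immediate from Proposition 2. In (ii), each $L(\mathcal C)$ is symmetric, so $\tau_{\mathcal C}$ is constant. The criterion becomes $q_k(u)=q_k(v)$ for all $k$ and all $(u,v)\in\mathcal F^\uparrow$, which is a separate condition on each pair. ∎

Proposition 1 of [3] guarantees detection when the tail of a failed link is farther from the observer than its head. It follows from the last assertion of Proposition 2. Proposition 2 of [3] treats links with a common head under additional rootedness assumptions. By Corollary 2(i), a path from that head to the observer is necessary and sufficient.

## 4.1. Detectability of All Failure Sets

A given failure set can be tested in polynomial time. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test recognizes the networks in which all failure sets are detectable.

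**Proposition 3** *Under the linear protocol, it is coNP-complete to decide whether every nonempty set of links of an unweighted digraph is jointly detectable from a given observer. This holds even when every vertex is upstream.*

**Proof:** An undetectable set is a certificate for a negative answer. It can be checked in polynomial time, because the $q_k$ are the coefficients of a row of the adjugate of $sI+L$.

For hardness, use the NP-complete problem of exact cover by 3-sets [16]. Given a set $\mathcal X$ of $3t\geq 3$ elements and a family $\mathcal T$ of triples in $\mathcal X$, it asks whether some subfamily partitions $\mathcal X$. Let $\mathcal H$ have the vertex set $\mathcal X\cup\mathcal T\cup\{\mu,\nu\}$ and the links

$$(\mu,\nu),\qquad(\nu,T)\ \ (T\in\mathcal T),\qquad(T,e)\ \ (e\in T\in\mathcal T),\qquad(e,\mu)\ \ (e\in\mathcal X).$$

Put $w(\nu)=3t$, $w(T)=3$ and $w(e)=w(\mu)=1$, and construct $\mathcal G$ by Lemma 3.

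By Proposition 2, an undetectable set $\mathcal F$ is a union of directed cycles, so it lies in $\mathcal H$. By (10) and Lemma 3, a set $\mathcal F$ of links of $\mathcal H$ is undetectable exactly when $w$ balances its indicator function. Let $i(v)$ and $j(v)$ be the numbers of links of $\mathcal F$ entering and leaving $v$. Then (9) becomes

$$i(\mu)=3t\,j(\mu),\qquad i(e)=j(e),\qquad 3\,i(T)=j(T),\qquad t\,i(\nu)=j(\nu).\tag{11}$$

If $(\mu,\nu)\notin\mathcal F$, these equations successively force $\mathcal F=\varnothing$.

If $(\mu,\nu)\in\mathcal F$, then all links $(e,\mu)$ belong to $\mathcal F$, so $i(e)=1$ for every element $e$. Each triple has either all or none of its three outgoing links in $\mathcal F$. The triples of the first kind thus partition $\mathcal X$.

Conversely, given an exact cover, let $\mathcal F$ consist of $(\mu,\nu)$, all links $(e,\mu)$, and all links of $\mathcal H$ incident to the chosen triples. This set satisfies (11). Hence a nonempty undetectable set exists if and only if an exact cover exists. ∎

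## 4.2. Several Observers

Two digraphs are distinguishable from a set $\mathcal O$ of agents if they are distinguishable from one of its members.

**Corollary 3** *Let $n\ge2$, and let $f$ be admissible and not of linear type. A digraph $\mathcal G$ can be distinguished from every other digraph on $\mathcal V$ by the agents of $\mathcal O$ if and only if every vertex of $\mathcal G$ has a path to $\mathcal O$.*

**Proof:** If every vertex has such a path, the head of any changed link is upstream of some observer, and Theorem 2(b) applies. If a vertex has no such path, the same theorem shows that changing a link into it affects no observer. ∎

One observer therefore suffices in any strongly connected network with such a coupling. Under the linear protocol, by contrast, the complete unweighted digraph needs at least $n-1$ observers. Indeed, if $u$ and $v$ are both unobserved, symmetry gives $q_k(u)=q_k(v)$ for every observer, so the failure of $(u,v)$ and $(v,u)$ is undetectable.

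# V. CONCLUSIONS

Distinguishability from one agent, with a common initial state, has been characterized for all nonnegatively weighted digraphs and all admissible couplings. For linear and exponential couplings, a change is invisible precisely when it is balanced by the spanning-forest weights. Invisible upstream failures then form strongly connected subgraphs, each at a constant distance from the observer, and deciding whether any exist is NP-complete for unweighted digraphs. For every other admissible coupling, each upstream change is visible in the derivative whose order exceeds its depth by one. These results concern exact responses of scalar agents. Measurement noise, unknown initial states and vector-valued agents remain to be treated.
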